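# An elementary proof of the simultaneous critical value theorems for $t$-tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Kosorok constructed critical values for large families of $t$-tests under a two-state hidden model. The values control the tail probability of the false discovery proportion (FDTP), the false discovery rate (FDR) or the $k$-familywise error rate ($k$-FWER), and they can be estimated consistently. We give a short proof of these results from classical tools. For FDTP and FDR, compactness reduces consistency to the fact that a strictly increasing function crosses a level only once. For $k$-FWER, only the null tail is needed, and we derive it in full from one change of measure and the ordinary Berry–Esseen inequality. The same proof covers two-sample tests. Two conditions left implicit in the original statements are made explicit, and examples show that neither can be dropped.

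## 1. Introduction

Genomic and imaging studies often compute thousands of $t$-statistics from a modest number of non-normal observations and compare them all with one cut-off. Suppose that $R$ of $m$ hypotheses are rejected, $V$ of them wrongly. Three common measures of error are

$$
\mathrm{FDTP}=P(V\ge\alpha R),\qquad \mathrm{FDR}=E\frac{V}{R\vee1},\qquad k\text{-FWER}=P(V\ge k).
$$

The FDR is due to Benjamini and Hochberg [1], and Lehmann and Romano [7] studied criteria of the other two types. Genovese and Wasserman [4] and Storey, Taylor and Siegmund [14] analysed plug-in thresholds when exact $p$-values are available. Fan, Hall and Yao [3] and Liu and Shao [9] examined how many $t$-tests can be calibrated by the normal distribution.

Cao and Kosorok [2] (hereafter CK) worked directly with critical values. Their main result has two parts. Their Theorem 2.1 says that three oracle cut-offs control the three error rates, and their Theorem 2.2 says that plug-in estimates of these cut-offs are strongly consistent. The proof passes through seven preliminary lemmas and a separate treatment of independent hypotheses. It imports a non-uniform Berry–Esseen bound for nonlinear statistics, moderate deviations for non-central $t$-statistics (see [15]), a functional central limit theorem and a uniform law of the iterated logarithm.

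Some moderate deviation estimate is unavoidable for $k$-FWER, since that cut-off diverges. The central estimate we need is a special case of the results of Shao [12] and Jing, Shao and Wang [6]. Shao and Zhou [13] gave a shorter proof of the latter, based on a randomized concentration inequality obtained by Stein's method. We prove the required case directly.

This paper makes three contributions. (1) The FDTP and FDR results are obtained without moderate deviations or empirical process theory, and dependent hypotheses are treated from the start. (2) The null tail estimate receives a one-page proof under fourth moments. (3) We show that two of CK's assertions fail if read literally, one because of ties and one because of unbounded conditional kurtosis, and we prove them with these points repaired.

Several ideas are borrowed. The normal approximation of $\alpha R-V$ and the Poisson approximation of $V$ are CK's. The monotone likelihood ratio of $|Z+d|$ is classical and also underlies their analysis. Locating a threshold by the crossing point of a limiting curve is standard [4, 14], and the change of measure is Cramér's. Inequality (A.3), which removes all large summands at once, appears for maxima of partial sums in Liu, Shao, Shi and Xu [8, Lemma 4.2], extending a one-summand version in [10]. The simplification in our tail estimate comes from pairing that inequality with the single exponential moment (A.6).

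Section 2 states the one-sample results, Section 3 treats two samples and Section 4 contains a short discussion. The theorems are proved in the Appendix.

## 2. One-sample $t$-test

We first describe the model and the oracle cut-offs, then their estimates. The section ends by comparing our statements with those printed in [2].

### 2.1. Basic framework

Let

$$
X_{ij}=\mu_i+\epsilon_{ij},\qquad 1\le i\le m,\quad 1\le j\le n.
$$

Given the possibly random parameters $(\mu_i,\sigma_i)$, the errors in row $i$ are independent with mean zero and variance $\sigma_i^2>0$. Their laws, and those of the parameters, may depend on $n$. Put $H_i=1_{\{\mu_i\ne0\}}$, $m_1=\sum_{i\le m}H_i$ and $m_0=m-m_1$. The statistic for row $i$ is $T_i=\sqrt n\,\bar X_i/S_i$, where $\bar X_i$ and $S_i^2$ are the sample mean and unbiased sample variance. We set $|T_i|=\infty$ if $S_i=0$.

As in CK, the rows are independent given $\mathcal H=(H_1,\dots,H_m)$, and the conditional law of $T_i$ depends only on $H_i$. Write

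$$
F_h(t)=P(|T_i|\ge t\mid H_i=h),\qquad G_0(t)=P(|Z|\ge t)=2\bar\Phi(t),
$$

where $Z$ is standard normal and $\bar\Phi=1-\Phi$. The non-centrality and average kurtosis of row $i$ are

$$
\delta_i=\frac{\sqrt n\,\mu_i}{\sigma_i},\qquad \kappa_i=\frac1{n\sigma_i^4}\sum_{j=1}^nE(\epsilon_{ij}^4\mid\mu_i,\sigma_i).
$$

Fix $\alpha,\gamma\in(0,1)$ and an integer $k\ge1$. Limits are taken as $m\to\infty$, with $n=n(m)$. We assume the following.

- **(C1)** $m_1/m\to\pi_1\in(0,1-\alpha)$ almost surely. Put $\pi_0=1-\pi_1$.
- **(C2)** There are $\epsilon_0,c_0>0$ with $P(|\delta_i|\ge\epsilon_0\mid H_i=1)\ge c_0$ for all $n$.
- **(C3)** Under either hypothesis, $\kappa_i$ is bounded in probability as $n\to\infty$.

One further condition is used only for $k$-FWER.

- **(C4)** $\log m=o(n^{1/3})$, and there is a constant $K$ with $\kappa_i\le K$ whenever $H_i=0$.

Define $z_\gamma$ and $\lambda$ by $\bar\Phi(z_\gamma)=\gamma$ and $P(\mathrm{Poisson}(\lambda)\ge k)=\gamma$. Consider the following functions of $t$:

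$$
\begin{aligned}
p_m&=(m_0F_0+m_1F_1)/m,\\
M_m&=\alpha m_1F_1-(1-\alpha)m_0F_0,\\
\Sigma_m^2&=\alpha^2m_1F_1(1-F_1)+(1-\alpha)^2m_0F_0(1-F_0).
\end{aligned}
$$

With denominators cleared, CK's oracle cut-offs are

$$
\begin{aligned}
t^{fdtp}&=\inf\{t\ge0: M_m(t)\ge z_\gamma\Sigma_m(t)\},\\
t^{fdr}&=\inf\{t\ge0: m_0F_0(t)/m\le\gamma p_m(t)\},\\
t^{fwer}&=\inf\{t\ge0: m_0F_0(t)\le\lambda\}.
\end{aligned}
\tag{2.1}
$$

A finite cut-off $t$ rejects the hypotheses with $|T_i|\ge t$, and an infinite one rejects nothing. For discrete data an infimum in (2.1) need not be attained. In that case the *tie rule* is to reject only when $|T_i|>t$. The rule has no effect if $F_0$ and $F_1$ are continuous.

**Theorem 2.1.** *Assume (C1)–(C3) and use the tie rule. There is an $n_0$ such that, for every sequence $n(m)\ge n_0$:*

*(i) the cut-off $t^{fdtp}$ gives $\limsup P(V\ge\alpha R)\le\gamma$;*

*(ii) the cut-off $t^{fdr}$ gives $\limsup \mathrm{FDR}\le\gamma$;*

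*(iii) the cut-off $t^{fwer}$ gives $\limsup P(V\ge k)\le\gamma$.*

*If ties are always rejected, then (ii) still holds when $n\to\infty$, and (iii) still holds under (C4).*

### 2.2. Main results

Let $\hat\pi_1$ be any estimator with $\hat\pi_1\to\pi_1$ almost surely, and put $\hat\pi_0=1-\hat\pi_1$. Define

$$
\hat p_m(t)=\frac1m\sum_{i=1}^m1_{\{|T_i|\ge t\}},\qquad \nu_m=\alpha\hat p_m-\hat\pi_0G_0,
$$

$$
\tau_m^2=\alpha^2(\hat p_m-\hat\pi_0G_0)\Big(1-\frac{\hat p_m-\hat\pi_0G_0}{\hat\pi_1}\Big)+(1-\alpha)^2\hat\pi_0G_0(1-G_0).
$$

Take $\tau_m=0$ wherever the last expression is negative. The estimated cut-offs are

$$
\begin{aligned}
\hat t^{fdtp}&=\inf\{t\ge0:\sqrt m\,\nu_m(t)\ge z_\gamma\tau_m(t)\},\\
\hat t^{fdr}&=\inf\{t\ge0:\hat\pi_0G_0(t)\le\gamma\hat p_m(t)\},\\
\hat t^{fwer}&=\inf\{t\ge0:m\hat\pi_0G_0(t)\le\lambda\}.
\end{aligned}
\tag{2.2}
$$

**Theorem 2.2.** *Assume (C1)–(C3) and let $n\to\infty$, however slowly. Then, almost surely:*

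*(i) $\hat t^{fdtp}-t^{fdtp}\to0$;*

*(ii) $\hat t^{fdr}-t^{fdr}\to0$;*

*(iii) if (C4) also holds, $\hat t^{fwer}-t^{fwer}=o((\log m)^{-1/2})$.*

**Remark 2.1.** For part (iii), CK state $o(1)$ in general and $O((\log m)^{-1/2})$ under independence. They also take $(H_i)$ to be stationary, which we do not need.

### 2.3. Relation to the printed statements

CK always reject ties. For lattice data, this can invalidate their Theorem 2.1(i).

**Example 2.1.** Let the $H_i$ alternate from a fair random start. Let the errors be independent fair signs, and let $\mu_i=2H_i$, $\alpha=1/4$ and $n=\lfloor\log_8m\rfloor$. Under the alternative, $|T_i|\ge\sqrt{n-1}$. So for large $m$ and $0\le t\le1$,

$$
M_m(t)=m\{1-3F_0(t)\}/8+O(1).
$$

Since $F_0$ takes values in $2^{-n}\mathbb Z$, we have $|M_m|\ge m^{2/3}/8-O(1)$ on $[0,1]$, whereas $\Sigma_m\le\sqrt m$. The first inequality in (2.1) therefore holds on this interval exactly where $F_0<1/3$.

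Now $F_0(1)\to G_0(1)<1/3$, so $t^{fdtp}\le1$, and left continuity gives $F_0(t^{fdtp})>1/3$. If ties are rejected, $\alpha R-V$ has conditional mean at most $-m^{2/3}/8+O(1)$ and conditional variance at most $m$. Hence $P(V\ge\alpha R)\to1$.

CK's moment hypothesis is $\limsup E\epsilon_{ij}^4<\infty$. This presupposes a scale, because rescaling a row leaves $T_i$ unchanged. By Markov's inequality it implies (C3) whenever $1/\sigma_i$ is bounded in probability, in particular when the law of $\sigma_i$ does not depend on $n$. It gives the kurtosis bound in (C4) when the null variance is a fixed constant. With random variances, it does not suffice for their Theorem 2.2(iii).

**Example 2.2.** In each null row, draw $\theta_i$ uniformly from $(0,1/2)$ and let $X_{ij}=B_{ij}-\theta_i$, where the $B_{ij}$ are conditionally independent Bernoulli$(\theta_i)$ variables. The errors are bounded. With probability at least $1/(n+1)$, all $B_{ij}$ in the row vanish and $|T_i|=\infty$. If $m=n^2$, then $\inf_tm_0F_0(t)\to\infty$. So eventually $t^{fwer}=\infty$, while $\hat t^{fwer}$ is finite.

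## 3. Two-sample $t$-test

Suppose that row $i$ consists of two samples of sizes $n_1,n_2$, with means $\mu_i,\mu_i'$ and positive variances $\sigma_i^2,\sigma_i'^2$. All observations in the row are independent given these parameters. Let $H_i=1_{\{\mu_i\ne\mu_i'\}}$, $n=\min(n_1,n_2)$ and

$$
T_i^*=\frac{\bar X_i-\bar Y_i}{(S_{1i}^2/n_1+S_{2i}^2/n_2)^{1/2}},\qquad
B_i^2=\frac{\sigma_i^2}{n_1}+\frac{\sigma_i'^2}{n_2},\qquad
\delta_i=\frac{\mu_i-\mu_i'}{B_i}.
$$

Let $\kappa_i$ be the sum of the average kurtoses of the two samples. The next result corresponds to Theorems 3.1 and 3.2 of CK, and does not need their assumption that $n_1$ and $n_2$ are comparable.

**Theorem 3.1.** *With these definitions, Theorems 2.1 and 2.2 hold for $T_i^*$.*

## 4. Concluding remarks and discussion

The three criteria require different amounts of information about the $t$-statistic. The FDTP and FDR cut-offs stay bounded, so weak convergence determines them. The $k$-FWER cut-off diverges, but it involves only the null distribution. Relative error estimates under the alternative are therefore never needed.

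As in CK's Theorem 2.2, consistency of $\hat\pi_1$ is a hypothesis here. We make no claim about their particular estimator of $\pi_1$, and we do not treat their separate FDTP and FDR rates under independence.

## Appendix: Proofs of main results

Apart from basic facts about weak convergence and Mills' ratio $\bar\Phi(x)\sim\phi(x)/x$, we use two classical inequalities.

- *Berry–Esseen* [11, Chapter V]. If the $\zeta_j$ are independent and centred, with total variance $B^2>0$, then $\sup_u|P(\sum\zeta_j\le uB)-\Phi(u)|\le CB^{-3}\sum E|\zeta_j|^3$ for an absolute constant $C$.
- *Hoeffding* [5]. An average of $m$ independent indicators differs from its mean by more than $\eta$ with probability at most $2e^{-2m\eta^2}$.

### A.1. Preliminary lemmas

Fix a row and drop its index. Put $\xi_j=\epsilon_j/(\sigma\sqrt n)$, $Z_n=\sum\xi_j$ and $v_n^2=\sum\xi_j^2$. Then

$$
T=\frac{Z_n+\delta}{W_n},\qquad W_n^2=\frac n{n-1}\Big(v_n^2-\frac{Z_n^2}n\Big).\tag{A.1}
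$$

Given the parameters, the $\xi_j$ are independent and centred, and

$$
\sum E\xi_j^2=1,\qquad \sum E\xi_j^4\le\kappa/n,\qquad \sum E|\xi_j|^3\le\sqrt{\kappa/n}.\tag{A.2}
$$

The third relation follows from the first two by the Cauchy–Schwarz inequality.

The first lemma is all that FDTP and FDR require.

**Lemma A.1.** *Assume (C2) and (C3). Every sequence of sample sizes tending to infinity has a subsequence along which $F_0\to G_0$ and $F_1\to G_1$ locally uniformly on $[0,\infty)$. Here $G_1$ is continuous, $G_1(t)\ge c_0\bar\Phi(t-\epsilon_0)$, and $G_1/G_0$ increases strictly to infinity.*

*Proof.* Condition on $H=1$. By compactness, pass to a subsequence along which $\delta$ converges in law to some $\Delta$ with values in $[-\infty,\infty]$. The portmanteau theorem gives $P(|\Delta|\ge\epsilon_0)\ge c_0$.

By (A.2), the conditional distribution function of $Z_n$ given the parameters is within $C\sqrt{\kappa/n}$ of $\Phi$. Also, $v_n^2$ has conditional mean one and conditional variance at most $\kappa/n$. Since $\kappa/n\to0$ in probability, $(Z_n,\delta,W_n)$ converges in law to $(Z,\Delta,1)$, with $Z$ independent of $\Delta$. The variable $|Z+\Delta|$ has no finite atoms, so

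$$
F_1(t)\to G_1(t):=P(|Z+\Delta|\ge t)\ge c_0\bar\Phi(t-\epsilon_0).
$$

The same argument with $\delta=0$ gives $F_0\to G_0$. Convergence of monotone functions to a continuous limit is locally uniform.

For finite $d$,

$$
\frac{P(|Z+d|\ge t)}{G_0(t)}=e^{-d^2/2}\,E\{\cosh(dZ)\mid |Z|\ge t\}.
$$

This is constant in $t$ if $d=0$ and strictly increasing otherwise. For $d=\pm\infty$ the ratio is $1/G_0(t)$, which also increases strictly. Averaging over $\Delta$ shows that $G_1/G_0$ increases strictly. It is unbounded because $\bar\Phi(t-\epsilon_0)/\bar\Phi(t)\to\infty$. ∎

The other two lemmas concern $k$-FWER only.

**Lemma A.2.** *For each $n$, let $(\xi_j)$ be finitely many independent centred variables with $\sum E\xi_j^2=1$ and $\sum E\xi_j^4\le K/n$. If $x\to\infty$ and $x=o(n^{1/6})$, then*

$$
P\Big(\sum\xi_j\ge x\big(\textstyle\sum\xi_j^2\big)^{1/2}\Big)\sim\bar\Phi(x),
$$

*uniformly over all such arrays with the same $K$.*

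*Proof.* Call the event $A$, and let $r=x^3/\sqrt n\to0$. As in (A.2),

$$
\sum E|x\xi_j|^3=O(r),\qquad \sum E(x\xi_j)^4=O(r^2/x^2).
$$

Put $b_j=1_{\{|x\xi_j|>1\}}$ and $y_j=x\xi_j(1-b_j)$, and let

$$
N=\sum b_j,\qquad s=\sum y_j,\qquad q=\sum y_j^2,\qquad U=s-x^2.
$$

*Removing the large terms.* Let $q'=\sum(x\xi_j)^2b_j$. On $A\cap\{N<x^2\}$, two uses of the Cauchy–Schwarz inequality give

$$
s+\sqrt{Nq'}\ \ge\ x\sqrt{q+q'}\ \ge\ \sqrt{(x^2-N)q}+\sqrt{Nq'}.
$$

Hence, on that event,

$$
s\ge\sqrt{(x^2-N)q}\ge\min(x^2-N,\,q).\tag{A.3}
$$

Since $EN=O(r)$, we have $Ee^N\le e^{(e-1)EN}=O(1)$. Thus $P(N\ge x^2)=O(e^{-x^2})=o(\bar\Phi(x))$.

*Changing the measure.* Define $dQ=e^s\,dP/Ee^s$. Under $Q$ the $\xi_j$ remain independent, and each marginal has density at most $e^2$ with respect to its original law.

Write $a_j=E(x\xi_j)^2$ and $c_j=E|x\xi_j|^3$. Then $|Ey_j|$, $|Ey_j^2-a_j|$ and $E|y_j|^3$ are at most $c_j$. For large $n$ we also have $a_j^2\le c_j^{4/3}\le c_j$. As $|y_j|\le1$, Taylor's formula gives

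$$
Ee^{y_j}=1+a_j/2+O(c_j),\qquad E(y_j^{\,l}e^{y_j})=a_j+O(c_j)\quad(l=1,2).
$$

Consequently $\log Ee^s=x^2/2+O(r)$, and each of $E_Qs$, $\operatorname{Var}_Qs$ and $E_Qq$ equals $x^2+O(r)$. In particular,

$$
dP=e^{-x^2/2+O(r)}e^{-U}\,dQ.\tag{A.4}
$$

Since $\sum E_Q|y_j-E_Qy_j|^3=O(r)$, the Berry–Esseen inequality for $s$ under $Q$ has error $O(r/x^3)$. Replacing the mean and variance of the approximating normal law by $x^2$ costs $O(r/x)$. Thus $\sup_u|Q(U\le u)-\Phi(u/x)|=o(1/x)$. For fixed real $a$, the function $e^{-u}1_{\{u\ge a\}}$ has bounded variation, so

$$
P(U\ge a)=e^{-x^2/2+O(r)}\Big\{\frac1x\int_a^\infty e^{-u}\phi(u/x)\,du+o(1/x)\Big\}\sim e^{-a}\bar\Phi(x).\tag{A.5}
$$

*Comparing $A$ with $\{U\ge0\}$.* Let $D=N+|q-E_Qq|$ and $w_j=y_j^2-E_Qy_j^2\in[-1,1]$. Considering $b_j=0$ and $b_j=1$ separately shows that

$$
e^{b_j\pm w_j}\le1\pm w_j+w_j^2+e^2b_j.
$$

The right side has $Q$-mean $1+O(E(x\xi_j)^4)$. Multiplying over $j$ and averaging the two signs yields

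$$
E_Q\cosh D\le E_Q\{e^N\cosh(q-E_Qq)\}\le1+O(r^2/x^2).\tag{A.6}
$$

Fix $\eta\in(0,1)$ and let $L=\{D>\eta,\ U\ge-D-\eta\}$. On $L$ we have $e^{-U}\le e^{D+1}\le C_\eta(\cosh D-1)$. So (A.4) and (A.6) give $P(L)=o(\bar\Phi(x))$.

For large $n$ we have $|E_Qq-x^2|\le\eta$, and then

$$
\{U\ge2\eta\}\setminus L\ \subset\ A\ \subset\ \{U\ge-2\eta\}\cup L\cup\{N\ge x^2\}.
$$

Indeed, on the leftmost event $D\le\eta$. Hence $N=0$ and $q\le x^2+2\eta$, so that $s\ge x^2+2\eta\ge x\sqrt q$. The second inclusion holds because (A.3) implies $U\ge-D-\eta$.

By (A.5), all limit points of $P(A)/\bar\Phi(x)$ lie in $[e^{-2\eta},e^{2\eta}]$. Let $\eta\downarrow0$. All bounds depend on the array only through $K$. ∎

**Lemma A.3.** *Assume (C4), and fix a realization of $(H_i)$ with $m_0/m\to\pi_0$. If $m_0G_0(t_m)\to\lambda$, then $t^{fwer}-t_m=o((\log m)^{-1/2})$ and $m_0F_0(t^{fwer})\to\lambda$.*

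*Proof.* Let $t\to\infty$ with $t=o(n^{1/6})$, and condition on the parameters of a null row. By Lemma A.2 applied to $\pm\xi_j$, the event $\{|Z_n|\ge2tv_n\}$ has probability $o(G_0(t))$. Outside it, $v_n>0$ and $W_n=v_n\{1+O(t^2/n)\}$ by (A.1). There $\{|T|\ge t\}$ lies between the two events $\{|Z_n|\ge(t\pm Ct^3/n)v_n\}$, for a suitable constant $C$. As $t^4/n\to0$, Lemma A.2 and Mills' ratio show that both have probability $G_0(t)\{1+o(1)\}$. This is uniform in the parameters, so $F_0(t)\sim G_0(t)$.

Now $t_m\sim\sqrt{2\log m}=o(n^{1/6})$. For every fixed real $a$, therefore,

$$
m_0F_0(t_m+a/t_m)\sim m_0G_0(t_m+a/t_m)\to\lambda e^{-a}.
$$

Take $a>0$. Since $F_0$ is nonincreasing, $t^{fwer}$ eventually lies within $a/t_m$ of $t_m$, and the limit points of $m_0F_0(t^{fwer})$ lie in $[\lambda e^{-a},\lambda e^a]$. Let $a\downarrow0$. ∎

### A.2. Proof of Theorem 2.1

Fix a realization of $(H_i)$ satisfying (C1). The conditional error rates given $\mathcal H$ are at most one, so by Fatou's lemma it suffices to bound their upper limits.

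We first bound the cut-offs. Let $\beta=\min(\alpha,\gamma)$. The condition $\pi_1<1-\alpha$ is equivalent to $(1-\alpha)\pi_0>\alpha\pi_1$. Hence we can choose $0<a<b$ with

$$
(1-\alpha)\pi_0G_0(a)>\alpha\pi_1,\qquad \beta\pi_1c_0\bar\Phi(b-\epsilon_0)>G_0(b).
$$

By Lemma A.1, there are $c>0$ and $n_0$ such that, for all $n\ge n_0$,

$$
(1-\alpha)\pi_0F_0(a)\ge\alpha\pi_1+c,\qquad \beta\pi_1F_1(b)\ge F_0(b)+c,\qquad c\le F_0(b)\le F_0(a)\le1-c.
$$

As $\Sigma_m\le\sqrt m$, for large $m$ the first inequality in (2.1) fails on $[0,a]$, and the first two hold at $b$. Thus $a\le t^{fdtp}\le b$ and $t^{fdr}\le b$.

For the cut-off $t$ under consideration, let $f_h$ be the conditional probability of rejecting a hypothesis with $H_i=h$. If the infimum is attained, then $f_h=F_h(t)$. If it is finite and not attained, then $f_h=F_h(t+)$. In both cases the defining inequality holds with $f_h$ in place of $F_h(t)$. Moreover, $f_0\ge c$ in (i) and (ii), and $f_0\le1-c$ in (i).

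(i) Given $\mathcal H$, the variable $\alpha R-V$ is a sum of independent terms, each within one of its mean. Its mean $M$ and variance $\Sigma^2$ satisfy $M\ge z_\gamma\Sigma$ and $\Sigma^2\ge(1-\alpha)^2c^2m_0$. The Berry–Esseen inequality gives

$$
P(\alpha R-V\le0\mid\mathcal H)=\Phi(-M/\Sigma)+O(1/\Sigma)\le\gamma+o(1).
$$

(ii) Both $V/m$ and $R/m$ have conditional variance at most $1/m$, and the conditional mean of $R/m$ is bounded away from zero. Since $0\le V/(R\vee1)\le1$,

$$
E\Big(\frac V{R\vee1}\,\Big|\,\mathcal H\Big)=\frac{m_0f_0}{m_0f_0+m_1f_1}+o(1)\le\gamma+o(1).
$$

If $n\to\infty$, Lemma A.1 shows that the jumps of $F_0$ and $F_1$ on $[0,b]$ tend to zero uniformly. Rejecting ties then changes the ratio by $o(1)$.

(iii) Given $\mathcal H$, the variable $V$ is Binomial$(m_0,f_0)$ with $m_0f_0\le\lambda$. It is stochastically dominated by Binomial$(m_0,\lambda/m_0)$, which converges to Poisson$(\lambda)$. If ties are rejected and (C4) holds, apply Lemma A.3 with $G_0(t_m)=\lambda/m_0$. This gives $m_0f_0\to\lambda$, so $V$ itself has that Poisson limit. ∎

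**Remark A.1.** If $|T_i|$ has no atoms in $[0,\infty]$, each defining inequality is an equality at a positive cut-off. The proof then shows that the three error rates converge, to $\gamma$, $\min(\gamma,\pi_0)$ and $\gamma$, respectively.

### A.3. Proof of Theorem 2.2

Apply Hoeffding's inequality given $\mathcal H$, take expectations and use the Borel–Cantelli lemma. Almost surely, $\hat p_m(t)-p_m(t)\to0$ for all rational $t\ge0$. Fix an outcome for which this holds, $m_1/m\to\pi_1$ and $\hat\pi_1\to\pi_1$. The rest of the proof is deterministic.

For (i) and (ii), it suffices to show that every subsequence has a further subsequence along which the differences tend to zero. Choose the further subsequence by Lemma A.1. Along it, $p_m$ and $\hat p_m$ converge at rational points to the continuous function $p=\pi_0G_0+\pi_1G_1$. By monotonicity, they converge locally uniformly.

For $\beta\in(0,1)$, put

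$$
g_\beta=\beta p-\pi_0G_0=G_0\Big\{\beta\pi_1\frac{G_1}{G_0}-(1-\beta)\pi_0\Big\}.
$$

The expression in braces increases strictly to infinity. So there is a finite $u_\beta\ge0$ such that $g_\beta<0$ on $[0,u_\beta)$ and $g_\beta>0$ on $(u_\beta,\infty)$.

Suppose that $h_m\to g_\beta$ locally uniformly. For each $\eta>0$, eventually $h_m(u_\beta+\eta)>0$ and $h_m<0$ on the possibly empty interval $[0,u_\beta-\eta]$. Hence

$$
\inf\{t\ge0:h_m(t)\ge0\}\to u_\beta.\tag{A.7}
$$

The functions $\Sigma_m/\sqrt m$ and $\tau_m$ are eventually uniformly bounded. Therefore, locally uniformly,

$$
\frac{M_m-z_\gamma\Sigma_m}m\to g_\alpha,\qquad \nu_m-\frac{z_\gamma\tau_m}{\sqrt m}\to g_\alpha,
$$

$$
\gamma p_m-\frac{m_0}mF_0\to g_\gamma,\qquad \gamma\hat p_m-\hat\pi_0G_0\to g_\gamma.
$$

By (A.7), both FDTP cut-offs tend to $u_\alpha$ and both FDR cut-offs tend to $u_\gamma$. This proves (i) and (ii).

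For (iii), definition (2.2) gives $m\hat\pi_0G_0(\hat t^{fwer})=\lambda$ for large $m$. Thus $m_0G_0(\hat t^{fwer})\to\lambda$, and Lemma A.3 applies with $t_m=\hat t^{fwer}$. ∎

### A.4. Proof of Theorem 3.1

Sections A.2 and A.3 use the form of the statistic only through Lemmas A.1 and A.3, so it is enough to check those two lemmas.

Let the $\xi_j$ be the errors of the first sample divided by $n_1B_i$, together with those of the second divided by $-n_2B_i$. Then (A.2) holds. Write $Z_{(l)}$ and $v_{(l)}^2$ for their sum and sum of squares within sample $l$. In place of (A.1) we have

$$
T^*=\frac{Z_n+\delta}{W_n},\qquad W_n^2=\sum_{l=1}^2\frac{n_l}{n_l-1}\Big(v_{(l)}^2-\frac{Z_{(l)}^2}{n_l}\Big).
$$

Since $EZ_{(l)}^2\le1$, again $W_n\to1$ in probability, and the proof of Lemma A.1 applies unchanged.

In Lemma A.3, discard instead the two events $\{|Z_{(l)}|\ge2tv_{(l)}\}$. Each has probability $o(G_0(t))$, by Lemma A.2 applied to that sample after rescaling. Outside them, $v_n>0$ and $W_n=v_n\{1+O(t^2/n)\}$, which is all that the rest of that proof uses. ∎
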